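\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\oo}[1]{\mathopen{]}#1\mathclose{[}}

\begin{document}

\title{\sc On a Class of Optimal Stopping Problems for Geometric Brownian Motion: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guerra, Nunes and Oliveira on the optimal stopping of a discounted integral of a geometric Brownian motion, with a sign misprint in their definition of the upper thresholds corrected. The hypotheses are theirs. The running pay-off is locally integrable, is positive on one interval, and is negative on one or both tails, with possible intervals of zeros in between. Its positive part has a finite expected discounted integral. The interest rate may be negative, provided that the characteristic roots are real and distinct. The proof rests on maximizing one explicit function of one variable. It uses neither It\^o's formula nor a Hamilton--Jacobi--Bellman equation, a transversality estimate or the general theory of optimal stopping.

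\medskip\noindent
{\bf Keywords and phrases.} Optimal stopping, geometric Brownian motion, Green kernel, negative interest rates, real options.

\medskip\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 60J60, 93E20.
\end{abstract}

\section{Introduction}

The decision to abandon a project is a basic example of an optimal stopping problem. In the usual model, the price or the demand is a geometric Brownian motion (GBM),
\begin{equation}\label{gbm}
dX(t)=\alpha X(t)dt+\sigma X(t)dW(t),\qquad X(0)=x>0,
\end{equation}
the project earns $\Pi(X(t))$ per unit of time, and earnings are discounted at a constant rate $r$. One looks for the \emph{value function}
\begin{equation}\label{problem}
V(x)=\sup_{\tau}J(x,\tau),\qquad J(x,\tau)=E_x\left[\int_0^\tau e^{-rt}\Pi(X(t))dt\right],
\end{equation}
and for a stopping time that attains it.

Guerra, Nunes and Oliveira \cite[Theorem 4.2]{GNO} solve \eqref{problem} in closed form when $\Pi$ is positive on a single interval, under the assumptions recalled in Section \ref{setup}. They allow $\Pi$ to be discontinuous, $r$ to be negative, and the expected loss from never stopping to be infinite. Their proof checks that a candidate solves the Hamilton--Jacobi--Bellman (HJB) equation and applies a verification theorem based on the It\^o--Tanaka formula. That theorem needs a transversality condition, for which they use growth bounds, Gaussian tail asymptotics and a result of Knudsen, Meister and Zervos \cite{KMZ}.

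Several other approaches are available. In \cite{GNO2}, the same authors treat general diffusions and general sign patterns, by means of a variational inequality and a theory of maximal intervals. R\"uschendorf and Urusov \cite{RU} study the free-boundary problem for pay-offs with two negative tails and $r\geq0$. Dayanik and Karatzas \cite{DK} and Lamberton and Zervos \cite{LZ} characterize the value for terminal rewards; the customary reduction of \eqref{problem} to that form subtracts $J(\cdot,\infty)$, which here may be $-\infty$. The closest work to ours is that of Crocce and Mordecki \cite{CM}, for terminal rewards and $r>0$. Starting from Dynkin's characterization of the value, they write it as an integral of the Green kernel, and they construct each continuation interval by an iteration, so as to meet two integral conditions and an inequality. These works are more general than \cite{GNO} in other respects, and our proof is not meant to replace them there.

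Our contribution is the observation that one maximization gives everything that a verification by the Green kernel requires. We take the lower threshold exactly as \cite{GNO} defines it, and for the upper threshold we take the first maximum point of an explicit integral, the point $\infty$ being allowed. The candidate value is then a power of $x$ times the gap between that integral and its maximum. It is therefore positive between the thresholds by construction, and the first-order condition makes it vanish above the upper one. No system of equations has to be solved, and one argument covers bounded and unbounded continuation regions, whatever the sign of $r$.

Two of the ideas are borrowed. Verification by the Green kernel (Lemma \ref{verification}) comes from the representation method of Salminen \cite{Salminen}; for versions with terminal rewards see Christensen, Crocce, Mordecki and Salminen \cite[Theorem 2.3]{CCMS} and \cite[Theorem 3.1]{CM}. Locating a stopping point by maximizing a ratio to a harmonic function is the method of Beibel and Lerche \cite{BL}, developed further by Christensen and Irle \cite{CI}. We assume no result from these papers. From probability we need only the strong Markov property and the Laplace transform of the Gaussian density.

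Section \ref{setup} lists the assumptions and computes the Green kernel. Section \ref{strategy} contains the main argument. In Section \ref{solution} we match its outcome with the thresholds of \cite{GNO}, correcting a misprint in their definition, and we obtain the theorem.

\section{Problem set up}\label{setup}

In \eqref{gbm}, $W$ is a standard Brownian motion, $\alpha\in\mathbb{R}$ and $\sigma\neq0$. The supremum in \eqref{problem} runs over all stopping times $\tau\in[0,\infty]$ of the filtration of $W$. As in \cite{GNO}, we suppose throughout that
\begin{equation}\label{rate}
r>-\frac{1}{2\sigma^2}\left(\frac{\sigma^2}{2}-\alpha\right)^2,
\end{equation}
which means that $\frac{\sigma^2}{2}d^2+(\alpha-\frac{\sigma^2}{2})d-r$ has two real roots $d_1<d_2$. Thus $\alpha-\frac{\sigma^2}{2}=-\frac{\sigma^2}{2}(d_1+d_2)$ and $r=-\frac{\sigma^2}{2}d_1d_2$. We write
\[
\theta=d_2-d_1,\qquad \kappa=\frac{2}{\sigma^2\theta},\qquad Rg(x)=E_x\left[\int_0^\infty e^{-rt}g(X(t))dt\right],
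\]
and $g^\pm=\max\{\pm g,0\}$. The hypotheses on the pay-off are also those of \cite{GNO}.

\begin{assumption}\label{A1}
The function $\Pi:\oo{0,\infty}\to\mathbb{R}$ is Borel and locally integrable, and $R\Pi^+(x)<\infty$ for every $x>0$.
\end{assumption}

In particular, $J(x,\tau)$ is well defined, although it may equal $-\infty$.

\begin{assumption}\label{A2}
There are $0\leq x_{1l}\leq x_{1r}<x_{2l}\leq x_{2r}\leq\infty$, with $x_{1l}>0$ or $x_{2r}<\infty$, such that $\Pi>0$ on $\oo{x_{1r},x_{2l}}$, $\Pi<0$ on $\oo{0,x_{1l}}\cup\oo{x_{2r},\infty}$, and $\Pi=0$ elsewhere.
\end{assumption}

The next formula is classical (see, for instance, \cite{KMZ}). We include the computation to show that the sign of $r$ plays no role in it.

\begin{prop}\label{green}
For every Borel function $g\geq0$ and every $x>0$,
\begin{equation}\label{kernel}
Rg(x)=\kappa x^{d_2}\int_0^\infty\min\left\{1,(s/x)^\theta\right\}s^{-d_2-1}g(s)ds.
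\end{equation}
The same formula holds for $g$ of either sign when $R|g|(x)<\infty$.
\end{prop}

\begin{proof}
The variable $\log(X(t)/x)$ is Gaussian with mean $-\frac{\sigma^2}{2}(d_1+d_2)t$ and variance $\sigma^2t$. Its density at $z$, multiplied by $e^{-rt}$, is
\[
e^{-(d_1+d_2)z/2}\,\frac{1}{\sqrt{2\pi\sigma^2t}}\exp\left(-\frac{z^2}{2\sigma^2t}-\frac{\theta^2\sigma^2t}{8}\right).
\]
We use the standard integral $\int_0^\infty(2\pi u)^{-1/2}e^{-z^2/(2u)-c^2u/2}du=e^{-c|z|}/c$, valid for $c>0$ \cite[Appendix 1]{BS}, with $u=\sigma^2t$ and $c=\theta/2$. It shows that the integral over $t$ of the last display is $\kappa\min\{e^{-d_1z},e^{-d_2z}\}$. Tonelli's theorem and the substitution $s=xe^z$ give \eqref{kernel}. For signed $g$, apply this to $g^+$ and $g^-$.
\end{proof}

\section{The optimal strategy}\label{strategy}

We look for the value function in the form $R(\Pi\ind_I)$, where $I\subset\oo{0,\infty}$ is an open interval. We first say what is required of $I$, and then we produce it. Let $\tau_I=\inf\{t\geq0:X(t)\notin I\}$, with $\inf\emptyset=\infty$.

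\subsection{Verification lemma}

\begin{lemma}\label{verification}
Suppose that $\Pi\leq0$ outside $I$, that $R(|\Pi|\ind_I)$ is finite, and that $w=R(\Pi\ind_I)$ is positive on $I$ and zero outside $I$. Then $V=w=J(\cdot,\tau_I)$.
\end{lemma}

\begin{proof}
For any stopping time $\tau$, the inequality $\Pi\leq\Pi\ind_I$ and the strong Markov property give
\[
J(x,\tau)\leq E_x\left[\int_0^\tau e^{-rt}(\Pi\ind_I)(X(t))dt\right]
=w(x)-E_x\left[e^{-r\tau}w(X(\tau))\ind_{\{\tau<\infty\}}\right]\leq w(x).
\]
Splitting the integral at $\tau$ is legitimate because $R(|\Pi|\ind_I)(x)<\infty$. For $\tau=\tau_I$ both inequalities are equalities, since $X(t)\in I$ for $t<\tau_I$, and $X(\tau_I)\notin I$ when $\tau_I<\infty$.
\end{proof}

\subsection{Study of the continuation interval}

Let $f(s)=\kappa s^{-d_2-1}\Pi(s)$, which has the same sign as $\Pi$. The solution in \cite{GNO} is expressed through the functions
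\begin{equation}\label{u}
u_a(x)=-\kappa\int_a^x\frac{(x/s)^{d_2}-(x/s)^{d_1}}{s}\,\Pi(s)ds
=-x^{d_2}\int_a^x\left(1-(s/x)^\theta\right)f(s)ds,\qquad a,x\in\oo{0,\infty}.
\end{equation}
In this subsection we suppose that $x_{1l}>0$; the remaining case will follow by symmetry. The lower threshold is
\begin{equation}\label{gamma}
\gamma=\inf\{a>0:\ u_a(b)\leq0\text{ for some }b\in\oo{a,\infty}\}.
\end{equation}
With the convention $s/\infty=0$, put
\[
H(a,b)=\int_a^b\left(1-(s/b)^\theta\right)f(s)ds,\qquad 0\leq a<b\leq\infty,
\]
so that $u_a(b)=-b^{d_2}H(a,b)$ when $0<a<b<\infty$. Since $f^+$ vanishes below $x_{1l}$, formula \eqref{kernel} gives
\[
\int_0^\infty f^+(s)ds=x_{1l}^{-d_2}R\Pi^+(x_{1l})<\infty.
\]
The weight $1-(s/b)^\theta$ lies in $[0,1]$ and increases with $b$. Hence $H<\infty$, the value $-\infty$ being allowed, and:
\begin{itemize}
\item[(H1)] $H$ is upper semicontinuous, by Fatou's lemma with the majorant $f^+$;
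\item[(H2)] $H(a,b)\to H(a,\infty)$ as $b\to\infty$, by monotone convergence for $f^+$ and $f^-$;
\item[(H3)] $H(a,b)<0$ whenever $b\leq x_{1l}$, by the sign of $f$.
\end{itemize}

\begin{prop}\label{main}
Let Assumptions \ref{A1}--\ref{A2} hold, with $x_{1l}>0$. Then $\gamma<x_{1l}$, and $H(\gamma,\cdot)$ attains a maximum $M\geq0$ on $\mathopen{]}\gamma,\infty]$. Let $b^*$ be the smallest maximum point and $I=\oo{\gamma,b^*}$. Then $I$ satisfies the hypotheses of Lemma \ref{verification}, so that
\[
V=R(\Pi\ind_I)=J(\cdot,\tau_I)\qquad\text{and}\qquad\{V>0\}=I.
\]
Moreover, $V=u_{x^*}$ on $I$, for each endpoint $x^*$ of $I$ that lies in $\oo{0,\infty}$.
\end{prop}

\begin{proof}
\emph{Step 1: the maximum.} For $b\in\oo{x_{1r},x_{2l}}$ we have $H(x_{1l},b)>0$, and so $H(a,b)>0$ for $a$ slightly below $x_{1l}$. Thus $\gamma<x_{1l}$. By \eqref{gamma} there are $a_n\to\gamma$ and $b_n>a_n$ with $H(a_n,b_n)\geq0$. By (H3) the $b_n$ lie in the compact interval $[x_{1l},\infty]$, and by (H1) any limit point $b$ of them has $H(\gamma,b)\geq0$. By (H1) and (H3) again, the maximum $M\geq0$ is attained and there is a smallest maximum point $b^*>x_{1l}$.

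If $0<a<\gamma<b<\infty$, then $H(a,b)<0$ by \eqref{gamma}. Letting $a\uparrow\gamma$, and using (H2) for $b=\infty$, we find that
\begin{equation}\label{left}
M=0\qquad\text{if }\gamma>0.
\end{equation}

\emph{Step 2: the first-order condition.} The function $f$ is integrable on $I$, because $H(\gamma,b^*)$ is finite. Indeed, if $b^*=\infty$ the weight is $1$. If $b^*<\infty$, the weight is bounded away from zero on $\oo{\gamma,x_{1l}}$, and $f$ is integrable on $[x_{1l},b^*]$. For $\gamma<b<\infty$ we may therefore write $H(\gamma,b)=\int_\gamma^bf(s)ds-b^{-\theta}\int_\gamma^bs^\theta f(s)ds$. This function of $b$ is locally absolutely continuous, with the continuous derivative $\theta b^{-\theta-1}\int_\gamma^bs^\theta f(s)ds$, so it is $C^1$. At an interior maximum the derivative vanishes:
\begin{equation}\label{right}
\int_Is^\theta f(s)ds=0\qquad\text{if }b^*<\infty.
\end{equation}
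Consequently $M=\int_If(s)ds$, whether $b^*$ is finite or not, and
\begin{equation}\label{pivot}
M=\int_I\left(1-(s/x)^\theta\right)f(s)ds\quad\text{for every }x>0,\qquad\text{if }b^*<\infty.
\end{equation}
If we had $b^*<x_{2r}$, then for $x=x_{1l}$ this integrand would be negative on $\oo{\gamma,x_{1l}}$ and non-positive on the rest of $I$, contradicting $M\geq0$. Hence $b^*\geq x_{2r}$, and $\Pi\leq0$ outside $I$.

\emph{Step 3: the value.} By \eqref{kernel}, $R(|\Pi|\ind_I)(x)\leq x^{d_2}\int_I|f(s)|ds<\infty$, and $w=R(\Pi\ind_I)$ satisfies
\[
x^{-d_2}w(x)=\int_I\min\left\{1,(s/x)^\theta\right\}f(s)ds=
\begin{cases}
M, & 0<x\leq\gamma,\\
M-H(\gamma,x), & \gamma<x<b^*,\\
x^{-\theta}\int_Is^\theta f(s)ds, & b^*\leq x<\infty.
\end{cases}
\]
The first line is zero by \eqref{left} and the third by \eqref{right}. The second is positive because $b^*$ is the smallest maximum point. So Lemma \ref{verification} applies.

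Finally, let $x\in I$. If $\gamma>0$, then \eqref{left} gives $w(x)=-x^{d_2}H(\gamma,x)=u_\gamma(x)$. If $b^*<\infty$, then \eqref{pivot} gives $w(x)=x^{d_2}\int_x^{b^*}(1-(s/x)^\theta)f(s)ds=u_{b^*}(x)$.
\end{proof}

\section{Solution to the optimal stopping problem}\label{solution}

It remains to treat the case $x_{1l}=0$ and to describe the interval in the terms used in \cite{GNO}. When $x_{2r}<\infty$, the counterpart of \eqref{gamma} is
\begin{equation}\label{zeta}
\zeta=\sup\{b\in\oo{0,\infty}:\ u_b(a)\leq0\text{ for some }a\in\oo{0,b}\}.
\end{equation}

The two thresholds are exchanged by the symmetry $x\mapsto1/x$. The process $\tilde X=1/X$ is a GBM with drift $\sigma^2-\alpha$, whose roots for the same rate $r$ are $-d_2<-d_1$. The pay-off $\tilde\Pi(x)=\Pi(1/x)$ satisfies Assumptions \ref{A1}--\ref{A2} for $\tilde X$, with $\tilde x_{1l}=1/x_{2r}$, and $\tilde V(x)=V(1/x)$. Substituting $1/s$ for $s$ in \eqref{u} gives $\tilde u_a(x)=u_{1/a}(1/x)$, and so $\tilde\gamma=1/\zeta$. Applying Proposition \ref{main} to $(\tilde X,\tilde\Pi)$, we obtain its \emph{mirror image}: if $x_{2r}<\infty$, then its conclusions about $V$ hold for an open interval $I$ whose right endpoint is $\zeta$.

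We can now recall \cite[Definition 4.1]{GNO}, in the notation \eqref{u}.

\begin{defi}\label{regions}
The set $\D$ is the complement in $\oo{0,\infty}$ of the following interval $\D^c$:
\begin{itemize}
\item[a)] if $x_{1l}>0$ and $x_{2r}=\infty$, then $\D^c=\oo{\gamma,\infty}$;
\item[b)] if $x_{1l}=0$ and $x_{2r}<\infty$, then $\D^c=\oo{0,\zeta}$;
\item[c)] if $x_{1l}>0$ and $x_{2r}<\infty$, then $\D^c=\oo{\delta,\beta}$, where $0\leq\delta<\beta\leq\infty$ satisfy
\begin{equation}\label{system}
\delta=\inf\{a\in\oo{0,\beta}:\ u_a(\beta)\leq0\},\qquad
\beta=\sup\{b\in\oo{\delta,\infty}:\ u_b(\delta)\leq0\}.
\end{equation}
\end{itemize}
Following the convention after \cite[Proposition 4.1]{GNO}, the first equation in \eqref{system} is read as $\delta=\gamma$ when $\beta=\infty$, and the second as $\beta=\zeta$ when $\delta=0$.
\end{defi}

\begin{remark}\label{misprint}
In \cite{GNO}, the integrals that define $\zeta$ and $\beta$ are printed with their limits in the opposite order, which turns $u_b\leq0$ into $u_b\geq0$. This is a misprint. Read literally, it gives $\zeta=\infty$ for every $\Pi$ in case b); for $\Pi(x)=1-x$, $\alpha=0$ and $r=1$, the theorem would then assert that $V(x)=1-x$, although $V\geq0$. The orientation adopted here is the one used in the proof of \cite[Proposition A.2]{GNO}.
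\end{remark}

The definition in case c) is implicit. The next proposition shows that it determines exactly one interval.

\begin{prop}\label{coupled}
In case c), $\{V>0\}=\oo{\gamma,\zeta}$, and $(\gamma,\zeta)$ is the unique solution of \eqref{system}.
\end{prop}

\begin{proof}
Proposition \ref{main} and its mirror image describe the same set $\{V>0\}$. Hence $b^*=\zeta$ and $H(\gamma,\zeta)\geq0$.

For $(\delta,\beta)=(\gamma,\zeta)$, the first equation holds by convention if $\zeta=\infty$. Otherwise, the infimum is at least $\gamma$ by \eqref{gamma}, and it is at most $\gamma$ because $H(a,\zeta)\geq H(\gamma,\zeta)\geq0$ for $\gamma<a<x_{1l}$. The second equation follows by symmetry.

Now let $(\delta,\beta)$ be any solution. If $\beta=\infty$, then $\delta=\gamma$, and the second equation gives $\beta=\zeta$. The case $\delta=0$ is symmetric. Suppose then that $0<\delta<\beta<\infty$. By \eqref{gamma} and \eqref{zeta}, $\gamma\leq\delta$ and $\beta\leq\zeta$. Since $u_a(x)$ is continuous in $a$, we have $u_\delta(\beta)=u_\beta(\delta)=0$, which by \eqref{u} means that
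\[
\int_\delta^\beta f(s)ds=\int_\delta^\beta s^\theta f(s)ds=0.
\]
In particular, $\delta<x_{2r}$. If $\delta>x_{1l}$, then $H(x_{1l},\beta)\geq H(\delta,\beta)=0$, contrary to \eqref{system}. So $\delta\leq x_{1l}$ and, by symmetry, $\beta\geq x_{2r}$. Therefore the integrand in
\[
0\leq H(\gamma,\zeta)=\int_{\oo{\gamma,\delta}\,\cup\,\oo{\beta,\zeta}}\left(1-(s/\zeta)^\theta\right)f(s)ds
\]
is strictly negative, and both intervals must be empty.
\end{proof}

We have arrived at \cite[Theorem 4.2]{GNO}.

\begin{teo}\label{theorem}
Assume \eqref{rate} and Assumptions \ref{A1}--\ref{A2}, and let $\D$ and $\D^c$ be as in Definition \ref{regions}. Then $\D=\{V=0\}$ is the stopping region, $\D^c=\{V>0\}$ is the continuation region, and the first entrance time into $\D$ is optimal. Moreover:
\begin{itemize}
\item[1)] If $\D^c$ has an endpoint in $\oo{0,\infty}$, then for each such endpoint $x^*$,
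\[
V(x)=\begin{cases}
0, & x\in\D,\\[4pt]
\displaystyle\frac{-2}{\sigma^2(d_2-d_1)}\int_{x^*}^x\frac{(x/s)^{d_2}-(x/s)^{d_1}}{s}\,\Pi(s)ds, & x\in\D^c.
\end{cases}
\]
\item[2)] Otherwise $\D^c=\oo{0,\infty}$ and, with absolutely convergent integrals,
\[
V(x)=R\Pi(x)=\frac{2}{\sigma^2(d_2-d_1)}\left[x^{d_1}\int_0^xs^{-d_1-1}\Pi(s)ds+x^{d_2}\int_x^\infty s^{-d_2-1}\Pi(s)ds\right].
\]
\end{itemize}
\end{teo}

\begin{proof}
In case a), the interval $I$ of Proposition \ref{main} is $\D^c$, because $b^*\geq x_{2r}=\infty$. Case b) is the mirror image of case a). In case c), $I=\D^c$ by Proposition \ref{coupled}. All the assertions now follow from Proposition \ref{main} or its mirror image, the formula in 2) being \eqref{kernel} with $g=\Pi$.
\end{proof}

\begin{remark}
The integral equations for the thresholds in \cite{GNO} appear along the way. Relations \eqref{left} and \eqref{right}, with their mirror images, say that $\int_{\D^c}s^{-d_2-1}\Pi(s)ds=0$ when the lower threshold is positive, and that $\int_{\D^c}s^{-d_1-1}\Pi(s)ds=0$ when the upper threshold is finite.
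\end{remark}

\begin{remark}
Avoiding the transversality condition also avoids a difficulty. In case a), that condition is derived in \cite{GNO} from a bound $V(x)\leq Cx^{\eta}$ with $\eta<d_2$ (Corollary A.1 there), and such a bound need not hold. Take $r>0$, $\Pi=-1$ on $\oo{0,2}$, $\Pi(2)=0$, and $\Pi(x)=x^{d_2}/\log^2x$ for $x>2$. Then the assumptions are satisfied, and for large $x$
\[
V(x)=x^{d_1}\int_\gamma^xs^\theta f(s)ds+\frac{\kappa x^{d_2}}{\log x}\geq\frac{\kappa x^{d_2}}{\log x}.
\]
The proof above covers such pay-offs with no extra work.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BL}
M.~Beibel and H.~R. Lerche.
\newblock A new look at optimal stopping problems related to mathematical finance.
\newblock {\em Statistica Sinica}, 7:93--108, 1997.

\bibitem{BS}
A.~N. Borodin and P.~Salminen.
\newblock {\em Handbook of Brownian Motion: Facts and Formulae}.
\newblock Second edition, Birkh\"auser, Basel, 2002.

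\bibitem{CCMS}
S.~Christensen, F.~Crocce, E.~Mordecki, and P.~Salminen.
\newblock On optimal stopping of multidimensional diffusions.
\newblock arXiv:1611.00959, 2016.

\bibitem{CI}
S.~Christensen and A.~Irle.
\newblock A harmonic function technique for the optimal stopping of diffusions.
\newblock {\em Stochastics}, 83(4--6):347--363, 2011.

\bibitem{CM}
F.~Crocce and E.~Mordecki.
\newblock An algorithm to solve optimal stopping problems for one-dimensional diffusions.
\newblock arXiv:1909.10257, 2019.

\bibitem{DK}
S.~Dayanik and I.~Karatzas.
\newblock On the optimal stopping problem for one-dimensional diffusions.
\newblock {\em Stochastic Processes and their Applications}, 107(2):173--212, 2003.

\bibitem{GNO}
M.~Guerra, C.~Nunes, and C.~Oliveira.
\newblock On a class of optimal stopping problems with applications to real option theory.
\newblock arXiv:1701.01965, 2017.

\bibitem{GNO2}
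M.~Guerra, C.~Nunes, and C.~Oliveira.
\newblock Optimal stopping of one-dimensional diffusions with integral criteria.
\newblock arXiv:1703.06178, 2017.

\bibitem{KMZ}
T.~S. Knudsen, B.~Meister, and M.~Zervos.
\newblock Valuation of investments in real assets with implications for the stock prices.
\newblock {\em SIAM Journal on Control and Optimization}, 36(6):2082--2102, 1998.

\bibitem{LZ}
D.~Lamberton and M.~Zervos.
\newblock On the optimal stopping of a one-dimensional diffusion.
\newblock {\em Electronic Journal of Probability}, 18(34):1--49, 2013.

\bibitem{RU}
L.~R\"uschendorf and M.~A. Urusov.
\newblock On a class of optimal stopping problems for diffusions with discontinuous coefficients.
\newblock {\em The Annals of Applied Probability}, 18(3):847--878, 2008.

\bibitem{Salminen}
P.~Salminen.
\newblock Optimal stopping of one-dimensional diffusions.
\newblock {\em Mathematische Nachrichten}, 124:85--101, 1985.

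\end{thebibliography}

\end{document}
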